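\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\proof}{\noindent{\bf Proof}. }
\newcommand{\qed}{~\hfill$\square$\medskip}
\def\R{\mathbb{R}}
\def\S{\mathbb{S}}
\def\CC{\mathcal{C}}
\def\TT{\mathcal{T}}
\def\DD{\mathcal{D}}
\def\NN{\mathcal{N}}
\def\eps{\varepsilon}

\title{\textbf{Morse theory for switching control problems and mesh independence of their global structure}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Mathematical programs with switching constraints (MPSC) arise by discretizing control problems in which two controls must not act simultaneously. We develop Morse theory for the control problem itself, with controls in $H^1$, and determine which part of the finite-dimensional theory survives mesh refinement. The topologically relevant concept is no longer W-stationarity. It combines the Euler--Lagrange equation, a transmission law at the switching times, and M-stationarity on bi-active intervals. For this concept we prove deformation and cell-attachment theorems and the Morse relations. Nondegeneracy holds for a dense set of data, and generically every local minimizer switches finitely often. The lower level sets of the control problem and of its discretization with mesh size $h$ are interleaved up to $O(h)$, and this order is sharp. Consequently, for a nondegenerate convex objective, the discretization with $N+1$ nodes has $2^{N+1}$ local minimizers, but all except a fixed number of them have depth $O(h)$. The exceptions converge to the local minimizers of the control problem. A corresponding count holds for the saddle points of every index.
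\end{abstract}

\section{Introduction}

The subject of this article is the switching control problem
\begin{equation}\label{eq:scp}
\mbox{SCP}:\quad \min\ J(w)=\frac12\int_0^1\left(|w'|^2+\nu|w|^2\right)dt+g(w)\quad\mbox{s.t.}\quad w\in M
\end{equation}
with
\[
M=\left\{w=(u,v)\in H^1(0,1;\R^2)\ \middle|\ u(t)\cdot v(t)=0\mbox{ for all }t\right\}.
\]
Here $\nu>0$, and $g$ is the reduced cost of the controlled system, for instance a tracking term. It need not be convex. Switching controls have been studied in \cite{cik,crk}. The $H^1$-term secures the existence of solutions, cf.\ \cite{cdmp}. If we take $w$ piecewise linear on a grid of mesh size $h=1/N$ and impose the constraint at the $N+1$ nodes, we obtain a mathematical program with switching constraints, denoted by MPSC$_N$. Such discretizations motivated the class MPSC in \cite{mehlitz} and serve as test problems in \cite{kms}.

The global structure of MPSC was described by Shikhman \cite{sh}, following the approach of \cite{jjt}. Lower level sets change their homotopy type only at W-stationary points. At a nondegenerate one a cell is attached, and every bi-active constraint adds one to its dimension, the W-index. For MPSC$_N$ this has a disturbing consequence. Even for convex $g$ there are generically $3^{N+1}$ W-stationary points, among them $2^{N+1}$ local minimizers, and each of them changes the topology. The description thus has no evident limit as $N\to\infty$. We ask what the global structure of SCP itself is, and how much of the structure of MPSC$_N$ belongs to it.

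Our first answer is a {\bf Morse theory for SCP}. The relevant points are called T-stationary, see Definition \ref{def:T}. They solve the Euler--Lagrange equation where $w\neq0$, they pass through the origin with continuous speed and without reflection, and on bi-active intervals one of the two multipliers vanishes. The last condition is that of M-stationarity. Hence {\bf bi-active intervals with two nonzero multipliers are invisible to the topology}, whereas in finite dimensions bi-active constraints of this kind are the source of the new saddle points. Theorem \ref{thm:main} gives deformation and cell-attachment. The dimension of the cell is the index of a quadratic form with point interactions at the switching times. The Morse relations and a mountain pass inequality follow in Theorem \ref{thm:rel}. Theorem \ref{thm:gen} shows that nondegeneracy can be achieved by arbitrarily small linear perturbations. It also shows that generically local minimizers do not chatter, and are finite in number below each level.

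Our second answer is {\bf mesh independence}. The lower level sets of SCP and MPSC$_N$ are interleaved with an error of the sharp order $h$, see Theorem \ref{thm:inter}. No nondegeneracy is needed for this. For convex $g$ and nondegenerate data, Theorem \ref{thm:mesh} deduces the following. Among the $\binom{N+1}{k}2^{N+1-k}$ W-stationary points of W-index $k$, those with persistence exceeding a certain constant times $h$ are exactly as many as the T-stationary points of index $k$. In particular, from all but a fixed number of the $2^{N+1}$ local minimizers one can reach a better point after raising the objective by only $O(h)$.

To our knowledge, previous work on problems of type (\ref{eq:scp}) concerns existence, first-order conditions and penalty methods \cite{crk,cdmp}, while the topological theory \cite{sh,sh2} is finite-dimensional. The name T-stationarity is taken from \cite{sh2}. Several of our tools come from other areas. Viewing $w$ as a map into a tree, and the equality of slopes at an interface, are familiar from segregation problems \cite{ctv,cl}. Abstract deformation theorems on metric spaces are given in \cite{cdm}. They would not suffice here, since points with bi-active intervals can be limits of critical points and have to be removed dimension by dimension. For this we use a local extension property in the spirit of Michael \cite{michael} and lower bounds on Morse indices in the spirit of \cite{bl}. The local analysis adapts Morse's broken geodesics \cite{milnor}. Persistent homology of functionals is treated in \cite{bms}, and spurious minimizers caused by discretization were observed for discontinuous dynamics in \cite{sa}. Our scope is one pair of controls depending on time, with no further constraints. The proof of Lemma \ref{lem:rest} uses that there are only two controls.

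Section 2 introduces T-stationarity and collects auxiliary results. Morse theory is developed in Section 3. Section 4 deals with genericity, and Section 5 with the discretization.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm given by $\|w\|^2=\int(|w'|^2+\nu|w|^2)$, for both scalar and vector functions. The $L^q$-norms are $\|\cdot\|_q$. In $\|\cdot\|_1$ and $\|\cdot\|_\infty$ the plane carries the norm $|x_1|+|x_2|$. We put $\CC=C([0,1];\R^2)$, $y^\pm=\max\{\pm y,0\}$, and $\S=\{x\in\R^2\,|\,x_1x_2=0\}$. The set $M$ has the $H^1$-topology, but balls are taken in the uniform norm:
\[
B(\bar w,\rho)=\{w\in M\,|\,\|w-\bar w\|_\infty<\rho\}.
\]
Lower level sets are strict, $M^a=\{w\in M\,|\,J(w)<a\}$. The closed $j$-disk is $D^j$, with $\partial D^0=\emptyset$. Homology has coefficients in a fixed field, and $C$ denotes varying constants.

\section{Notations and auxiliary results}

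Conditions A1 and A2 below are assumed throughout. A3 is needed only for genericity.
\begin{itemize}
\item[A1:] $g\in C^2(L^2(0,1;\R^2))$ and $g(w)\geq-C(1+\|w\|_2)$.
\item[A2:] The $L^2$-gradient $p(w)=\nabla g(w)$ lies in $\CC$. The map $p:L^2\to\CC$ is $C^1$, and its derivative is bounded on bounded sets.
\item[A3:] If $w$ ranges over a bounded subset of $M$, the functions $t\mapsto p(w)(t)$ have a common Lipschitz constant.
\end{itemize}
For example, let $y'=Ay+ub_1+vb_2$, $y(0)=y_0$, where $A$ generates a $C_0$-semigroup on a Hilbert space and $b_1,b_2$ lie in the domain of $A$. Let $g(w)=\frac12\int|y-y_d|^2dt$ with bounded $y_d$. Then
\[
p_i(w)(t)=\int_t^1\left(e^{(s-t)A}b_i,\ y(s)-y_d(s)\right)ds,
\]
and A1--A3 hold. For $\ell\in\CC$ we put $J_\ell(w)=J(w)+\int\ell\cdot w$. This perturbation preserves A1 and A2, and replaces $p$ by $p+\ell$.

The compact embedding of $H^1$ into $\CC$ gives the following fact.
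\begin{itemize}
\item[(C)] A sequence $w_i\in H^1$ with $J(w_i)$ bounded above has a uniformly convergent subsequence. If $w$ is its limit, then $J(w)\leq\liminf J(w_i)$ along it. If moreover $\limsup J(w_i)\leq J(w)$, the convergence is in $H^1$.
\end{itemize}

The set $\S$ is a tree with four rays, which we identify with their directions $e\in E=\{\pm(1,0),\pm(0,1)\}$. For $x\in\S$ let
\[
r_e(x)=(x\cdot e)^+,\qquad \beta_e(x)=2r_e(x)-|x|.
\]
Thus $\beta_e(x)=|x|$ on the ray $e$, and $\beta_e(x)=-|x|$ elsewhere. For $w\in M$ we have $|\beta_e(w)'|=|w'|$ a.e., and therefore
\begin{equation}\label{eq:iso}
\|\beta_e(w)\|=\|w\|,\qquad \beta_e+\beta_{e'}\leq0\quad\mbox{for }e\neq e'.
\end{equation}
For $w,z\in M$ and $s\in[0,1]$ define
\[
[w,z]_s=\sum_{e\in E}\big((1-s)\beta_e(w)+s\beta_e(z)\big)^+e .
\]
For each $t$, this point moves with constant speed from $w(t)$ to $z(t)$ along the shortest path in $\S$. In particular, it stays in every ball containing $w$ and $z$.

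\begin{lemma}[Geodesics]\label{lem:geo}
The point $[w,z]_s\in M$ depends continuously on $(w,z,s)$, and
\[
\|[w,z]_s\|^2\leq(1-s)\|w\|^2+s\|z\|^2 .
\]
The same inequality holds for the squared $L^2$-norms of the derivatives. Every open subset of $M$ has the homotopy type of a CW complex.
\end{lemma}

\proof By (\ref{eq:iso}) at most one term of the sum is nonzero at each $t$. The map $y\mapsto y^+$ is continuous on $H^1$. We have $|[w,z]_s|\leq(1-s)|w|+s|z|$, and likewise for the derivatives a.e. This proves the first two assertions. Finally, $w\mapsto\sum_e(w\cdot e-|w\cdot e^\perp|)^+e$ retracts $H^1$ onto $M$. So open subsets of $M$ are absolute neighborhood retracts, and \cite{palais} applies. \qed

The zeros of $w\in M$ are its bi-active times. The components of $\{t\,|\,w(t)\neq0\}$ are called arcs. On each arc, $w=re$ with a fixed ray $e$ and $r>0$.

\begin{definition}[T-stationary point]\label{def:T}
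A point $w\in M$ with $p=p(w)$ is called T-stationary if the following holds.
\begin{itemize}
\item[T1:] On each arc, $r''=\nu r+p\cdot e$.
\item[T2:] $|w'|$ agrees a.e.\ with a continuous function $\sigma$, the speed, and $\sigma(0)=\sigma(1)=0$.
\item[T3:] If $w(\tau)=0$ and $\sigma(\tau)>0$, the rays $e_-$ and $e_+$ of the arcs before and after $\tau$ are different.
\item[T4:] $p_1\cdot p_2=0$ on every interval of positive length on which $w$ vanishes.
\end{itemize}
\end{definition}

By T1 and T2, the speed vanishes somewhere between any two zeros. A zero with $\sigma(\tau)>0$ is therefore isolated, so T3 makes sense. We call such zeros transversal, and all other zeros degenerate. The speed is Lipschitz continuous with constant $\nu\|w\|_\infty+\|p\|_\infty$, because this is true locally on $\{\sigma>0\}$. On a bi-active interval, $p_1$ and $p_2$ are the multipliers of the constraints $u=0$ and $v=0$. Hence T4 is the M-stationarity condition of \cite{mehlitz}.

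On each arc of a T-stationary point choose $n=\pm e$, with the sign alternating across transversal zeros. Then $n\cdot w$ is $C^1$ away from the degenerate zeros. For $\xi\in H^1(0,1)$ whose support contains no degenerate zero, put
\begin{equation}\label{eq:Q}
Q_w(\xi)=\|\xi\|^2+D^2g(w)(\xi n,\xi n)+\sum_\tau\kappa(\tau)\,\xi(\tau)^2,\qquad
\kappa(\tau)=\frac{p(\tau)\cdot(e_-+e_+)}{\sigma(\tau)} .
\end{equation}
The sum runs over the transversal zeros and is finite. Different choices of signs give equivalent forms.

\begin{definition}[T-index and nondegeneracy]
The T-index of a T-stationary point $w$ is the supremum of the dimensions of subspaces on which $Q_w$ is negative definite. The point is called nondegenerate if
\begin{itemize}
\item[ND1:] all zeros of $w$ are transversal,
\item[ND2:] $Q_w$ is nonsingular on $H^1(0,1)$.
\end{itemize}
\end{definition}

A nondegenerate point has finitely many zeros and finite T-index. The set of T-stationary points need not be closed, see Example \ref{ex:main}. A bound on the index restores compactness.

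\begin{lemma}[Compactness]\label{lem:comp}
Let $\ell_i\to\ell$ in $\CC$. Let $w_i$ be T-stationary for $J_{\ell_i}$, with $J_{\ell_i}(w_i)\leq b$ and T-index at most $k$. Then a subsequence converges uniformly to a T-stationary point $w$ of $J_\ell$ with $J_\ell(w)\leq b$ and T-index at most $k$. If $w$ is nondegenerate, then for large $i$ in this subsequence $w_i$ is nondegenerate and has the same sequence of rays as $w$, and its zeros converge to those of $w$.
\end{lemma}

\proof Passing to a subsequence, we have uniform convergence $w_i\to w$, $q_i=p(w_i)+\ell_i\to q=p(w)+\ell$ and $\sigma_i\to\sigma$. On compact parts of the arcs of $w$ the convergence is in $C^2$. So T1 holds, and $\sigma=|w'|$ on the arcs.

Let $w(\tau)=0$ and $\sigma(\tau)>0$. Near $\tau$ the speeds $\sigma_i$ are bounded away from zero, so $w_i$ has at most one zero there. It has one for large $i$. Otherwise $|w_i|$ would be monotone near $\tau$ with slope bounded away from zero, which contradicts $w_i(\tau)\to0$. These zeros are transversal and converge to $\tau$. Hence $\tau$ is an isolated zero of $w$ with different adjacent rays. This proves T2 and T3.

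Suppose that T4 fails. Then there are an interval $I$ with $w=0$ on $I$, perpendicular rays $e,e'$ and $\gamma>0$ such that $q\cdot e,\ q\cdot e'\leq-2\gamma$ on $I$. For large $i$, the arcs of $w_i$ satisfy $r''\leq-\gamma$ in $I$ if their ray is $e$ or $e'$, and $r''\geq\gamma$ otherwise. As $\sigma_i\to0$ on $I$, they meet $I$ in intervals whose lengths tend to zero uniformly. They are dense in $I$ by T4 for $w_i$. An arc between two zeros is not convex. So each arc inside $I$ lies on $e$ or $e'$ and ends in transversal zeros.

Consequently, any given subinterval of $I$ contains, for large $i$, an $e$-arc and an $e'$-arc meeting at a transversal zero $\tau$. Put $\alpha=-q_i(\tau)\cdot e$ and $\alpha'=-q_i(\tau)\cdot e'$. By equicontinuity of the $q_i$, the two arcs have lengths $(2+o(1))\sigma_i(\tau)/\alpha$ and $(2+o(1))\sigma_i(\tau)/\alpha'$. The tent function $\xi$ supported on them, with $\xi(\tau)=1$, satisfies $\|\xi\|_2\to0$ and
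\[
\int\xi'^2+\kappa(\tau)=\left(\frac12+o(1)-1\right)\frac{\alpha+\alpha'}{\sigma_i(\tau)}\ \longrightarrow\ -\infty .
\]
Thus $Q_{w_i}$ is negative definite on the span of $k+1$ such tents with disjoint supports, a contradiction. So T4 holds.

Finally, take a compact set containing no degenerate zero of $w$. Near this set the zeros of $w_i$, their adjacent rays and their speeds converge to those of $w$. Hence, for suitable signs, $Q_{w_i}\to Q_w$ in norm on the functions supported in it. This gives the remaining assertions. \qed

Next we treat the switching times as unknowns. Fix rays $e^0,\ldots,e^K$. For $q\in\CC$ and $0=\tau_0<\tau_1<\cdots<\tau_{K+1}=1$, let $r$ solve
\begin{equation}\label{eq:bvp}
r''=\nu r+q\cdot e^j\ \mbox{ on }(\tau_j,\tau_{j+1}),\qquad r(\tau_1)=\cdots=r(\tau_K)=0,\qquad r'(0)=r'(1)=0 .
\end{equation}
Let $w(q,\tau)=re^j$ on $(\tau_j,\tau_{j+1})$, and put
\[
\chi_j(q,\tau)=r'(\tau_j+)+r'(\tau_j-),\qquad \TT(q,\tau)=\big(q-p(w(q,\tau)),\ \chi(q,\tau)\big)\in\CC\times\R^K .
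\]
The Green's function representation shows that $w(q,\tau)\in L^2$ and the boundary values and slopes of $r$ are $C^1$-functions of $(q,\tau)$. So $\TT$ is $C^1$, and $D\TT$ is a compact perturbation of the identity. Every T-stationary point with finitely many zeros equals $w(q,\tau)$ for a zero of such a map $\TT$, with $q=p(w)$.

We also need a variant. Given nodes $0=t_0<\cdots<t_m=1$ different from $\tau_1,\ldots,\tau_K$, we prescribe $r(t_i)=x_i$, allow kinks at the nodes, and drop the conditions on $r'(0)$ and $r'(1)$. The resulting map $\TT_x$ has the same properties and is jointly $C^1$ in $(q,\tau,x)$.

\begin{lemma}[Linearization]\label{lem:lin}
Let $w=w(q,\tau)$ be T-stationary and satisfy ND1. Then $\ker D\TT(q,\tau)$ is isomorphic to $\ker Q_w$. For $x_i=|w(t_i)|$, the kernel of $D\TT_x(q,\tau)$ is isomorphic to the kernel of the restriction of $Q_w$ to $\{\xi\,|\,\xi(t_0)=\cdots=\xi(t_m)=0\}$.
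\end{lemma}

\proof Take $n=(-1)^je^j$ on the $j$-th arc. A variation $(\dot q,\dot\tau)$ induces $\dot r$ with
\[
\dot r''=\nu\dot r+\dot q\cdot e^j,\qquad \dot r(\tau_j\pm)=\mp\sigma(\tau_j)\dot\tau_j .
\]
Hence $\xi=(-1)^j\dot r$ is continuous, $\xi(\tau_j)=-(-1)^j\sigma(\tau_j)\dot\tau_j$, and $\dot w=\xi n$. Since $r''(\tau_j+)+r''(\tau_j-)=q(\tau_j)\cdot(e^{j-1}+e^j)$, we get
\begin{equation}\label{eq:jump}
(-1)^j\dot\chi_j=\xi'(\tau_j+)-\xi'(\tau_j-)-\kappa(\tau_j)\xi(\tau_j).
\end{equation}
So $(\dot q,\dot\tau)\in\ker D\TT$ if and only if $\dot q=Dp(w)(\xi n)$ and (\ref{eq:jump}) vanishes for all $j$. Together with $\xi''=\nu\xi+n\cdot\dot q$ and the boundary conditions, these are the equations of $\ker Q_w$. Conversely, $\xi\in\ker Q_w$ determines $\dot q$ and $\dot\tau$ by the formulas above. The proof for $\TT_x$ is the same. \qed

\begin{corollary}[Finiteness]\label{cor:fin}
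If all T-stationary points with $J\leq b$ and T-index at most $k$ are nondegenerate, then there are finitely many of them.
\end{corollary}

\proof Otherwise Lemma \ref{lem:comp} yields a sequence of distinct zeros of one map $\TT$ converging to a zero at which $D\TT$ is invertible, by Lemma \ref{lem:lin}. This contradicts the inverse function theorem. \qed

\section{Morse theory}

We begin with the control analogue of an example in \cite{sh}.

\begin{example}\label{ex:main}\rm
Let $\nu=1$ and $g(w)=-\int(u+v)$. Up to a constant, $J$ is
\[
\frac12\int\left(|w'|^2+(u-1)^2+(v-1)^2\right).
\]
T4 excludes bi-active intervals. Arcs on the negative rays would be strictly convex and cannot occur. The quantity $\frac12\sigma^2-\frac12|w|^2+u+v$ is constant, so all zeros have the same speed. It follows that there are exactly two T-stationary points with $K$ zeros, for each $K\geq0$. For $K=0$ they are the constants $(1,0)$ and $(0,1)$, with $Q_w=\|\cdot\|^2$. For $K\geq1$ they alternate between $u$ and $v$ at the times $\tau_j=(2j-1)/(2K)$, with speed $\sigma=\tanh\frac1{2K}$ and value $K\sigma-\frac12$. Minimizing $Q_w$ for given values $a_j=\xi(\tau_j)$ yields the negative definite form
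\[
-\left(\frac1\sigma-\sigma\right)(a_1^2+a_K^2)-\frac1{\sinh(1/K)}\sum_{j<K}(a_j+a_{j+1})^2 .
\]
So these points are nondegenerate with T-index $K$. As $K\to\infty$ they converge to $w=0$, which satisfies T1--T3 but not T4. By Theorem \ref{thm:main} below, two cells of every dimension are attached below level $0$, and nothing happens at level $0$. In MPSC$_N$, by contrast, the origin is W-stationary with W-index $N+1$. \qed
\end{example}

Our substitute for a gradient flow is the following local property.

\begin{definition}[$k$-regularity]
Let $\bar w\in M$ and $J(\bar w)\leq c$. The pair $(\bar w,c)$ is called $k$-regular if for every $\rho>0$ there is $\delta>0$ such that, for all $c'\in[c,c+\delta)$ and $0\leq j\leq k$, every continuous map $\partial D^j\to M^{c'}\cap B(\bar w,\delta)$ has a continuous extension $D^j\to M^{c'}\cap B(\bar w,\rho)$.
\end{definition}

For $j=0$ this says that $M^{c'}\cap B(\bar w,\rho)$ is nonempty.

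\begin{lemma}[First-order descent]\label{lem:desc}
Let $J(\bar w)\leq c$. If $J(\bar w)<c$, or if $\bar w$ violates one of T1--T3, then $(\bar w,c)$ is $k$-regular for every $k$.
\end{lemma}

\proof Put
\[
\Gamma(w,z)=\tfrac12\|z\|^2+g(w)+\mathop{\rm ess\,sup}_s\tfrac{d}{ds}g([w,z]_s).
\]
Lemma \ref{lem:geo} gives $J([w,z]_s)\leq(1-s)J(w)+s\,\Gamma(w,z)$. It suffices to find $z\in B(\bar w,\rho)$ and $\delta\leq\rho$ such that $\Gamma(w,z)<c$ for all $w\in B(\bar w,\delta)$. Indeed, then $J(z)<c$, and the geodesics to $z$ contract $M^{c'}\cap B(\bar w,\delta)$ within $M^{c'}\cap B(\bar w,\rho)$ for all $c'\geq c$. If $J(\bar w)<c$, we can take $z=\bar w$, since $\Gamma(w,\bar w)\leq J(\bar w)+C\delta$.

For the other case let $p=p(\bar w)$. For $e\in E$ and $0\leq\varphi\in H^1(0,1)$ define
\[
A(e,\varphi)=\langle\beta_e(\bar w),\varphi\rangle+\int_{\bar w\neq0}\varphi\,p\cdot n_e+\int_{\bar w=0}\varphi\,|p| ,
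\]
where $n_e=e$ if $\bar w(t)$ lies on the ray $e$, and $n_e=-\bar w/|\bar w|$ otherwise.

Suppose that $A(e,\varphi)<0$ for some $e$ and $\varphi$. Move $\bar w(t)$ by the distance $\lambda\varphi(t)$ towards the far end of the ray $e$:
\[
z=(\beta_e(\bar w)+\lambda\varphi)^+e+\sum_{e'\neq e}(r_{e'}(\bar w)-\lambda\varphi)^+e' .
\]
Then $\beta_e(z)=\beta_e(\bar w)+\lambda\varphi$, and (\ref{eq:iso}) gives $\|z\|=\|\beta_e(\bar w)+\lambda\varphi\|$. For $w\in B(\bar w,\lambda^2)$, the velocity of $[w,z]_s$ has length at most $\lambda\varphi+\lambda^2$. Where $|\bar w|>\lambda\|\varphi\|_\infty+\lambda^2$, it equals $\lambda\varphi n_e+O(\lambda^2)$. Also $p([w,z]_s)=p+O(\lambda)$. Therefore
\[
\Gamma(w,z)\leq J(\bar w)+\lambda A(e,\varphi)+o(\lambda)<c
\]
for small $\lambda>0$, and we take $\delta=\lambda^2$.

It remains to show that $A\geq0$ implies T1--T3. If $\varphi$ is supported in an arc, the ray of this arc and any other ray give opposite values of $A$. This yields T1. In general,
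\[
\int\beta_e(\bar w)'\varphi'+C\int\varphi\geq0\quad\mbox{for all }\varphi\geq0 .
\]
Let $\varphi$ approximate the indicator functions of $[s,t]$, $[0,t]$ and $[t,1]$. We find that $\beta_e(\bar w)'-Ct$ is nonincreasing and bounded, and that $\beta_e(\bar w)'(0+)\leq0\leq\beta_e(\bar w)'(1-)$. Since $2\bar w\cdot e=\beta_e(\bar w)-\beta_{-e}(\bar w)$, the derivative $\bar w'$ has bounded variation. The boundary inequalities, taken for all $e$, force $\bar w'(0+)=\bar w'(1-)=0$.

At an interior zero write $\bar w(\tau\pm s)=s\sigma_\pm e_\pm+o(s)$ with $\sigma_\pm\geq0$. The slope of $\beta_e(\bar w)$ cannot jump upwards at $\tau$. If $e_+=e_-$, the choice $e=e_+$ gives $\sigma_+\leq-\sigma_-$, so both vanish. Otherwise, $e=e_+$ gives $\sigma_+\leq\sigma_-$, and $e=e_-$ gives $\sigma_-\leq\sigma_+$. Thus the one-sided limits of $|\bar w'|$ agree everywhere, and T2 and T3 hold. \qed

The next lemma has no finite-dimensional counterpart. It applies to $w=0$ in Example \ref{ex:main}, which is a limit of T-stationary points.

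\begin{lemma}[Bi-active intervals]\label{lem:rest}
If $\bar w\in M$ violates T4, then $(\bar w,J(\bar w))$ is $k$-regular for every $k$.
\end{lemma}

\proof Put $c=J(\bar w)$ and fix $k$ and $\rho$. After decreasing $\rho$, there are a compact interval $I\subset(0,1)$ with $\bar w=0$ on $I$, perpendicular rays $e,e'$ and $\gamma>0$ such that
\[
p(x)\cdot e\leq-\gamma,\quad p(x)\cdot e'\leq-\gamma\quad\mbox{on }I,\quad\mbox{whenever }x\in L^\infty,\ \|x-\bar w\|_\infty\leq\rho .
\]
Let $C_0$ bound $\|p(x)\|_\infty$ and $\|D^2g(x)\|$ for these $x$. Let $I'$ be a compact interval in the interior of $I$, whose length $l$ will be fixed in Step 2. Denote by $\NN$ the set of $w\in M$ whose values on $I'$ lie on the rays $e$ and $e'$.

{\bf Step 1: removal of the other two rays.} Put $\psi(t)=\frac\gamma4\,{\rm dist}(t,I')^2$. Let $\delta<\rho$ be smaller than the values of $\psi$ at the ends of $I$. For $w\in B(\bar w,\delta)$ and $\lambda\in[0,\delta]$ set
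\[
w^\lambda=w-\sum_{a\in\{-e,-e'\}}\zeta_a\,a,\qquad \zeta_a=(r_a(w)-\psi-\lambda)^+\mbox{ on }I,\quad\zeta_a=0\mbox{ elsewhere}.
\]
Then $w^\lambda\in B(\bar w,\delta)$, $w^\delta=w$ and $w^0\in\NN$. Subtracting $\zeta_a$ lowers $\frac12\int|w'|^2$ by at least $\int\psi'\zeta_a'\geq-\frac\gamma2\int\zeta_a$. It lowers $g$ by at least $\gamma\int\zeta_a$, and it does not increase $\|w\|_2$. So $J(w^\lambda)\leq J(w)$. Hence it suffices to extend maps with values in $\NN\cap M^{c'}\cap B(\bar w,\delta)$.

{\bf Step 2: an index estimate.} Let $V=H^1_0(I')$. For $w\in\NN$ and $\xi\in V$ put $y=\beta_e(w)+\xi$. Define $w\oplus\xi\in M$ as $y^+e+y^-e'$ on $I'$ and as $w$ elsewhere. Then $\|w\oplus\xi\|=\|y\|$ and $\|w\oplus\xi-w\|_\infty=\|\xi\|_\infty$. We smooth this by means of
\[
\theta(y)=\tfrac12\left(y+\sqrt{y^2+\eps^2}\right).
\]
Let $x(w,\xi)$ equal $\theta(y)e+\theta(-y)e'$ on $I'$ and $w$ elsewhere, so that $\|x(w,\xi)-w\oplus\xi\|_\infty\leq\eps$. The function
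\[
\Phi(w,\xi)=\tfrac12\|\beta_e(w)+\xi\|^2+g(x(w,\xi))
\]
is $C^2$ and coercive in $\xi$.

Let $\|w-\bar w\|\leq\eta\leq1$ and $0<\eps\leq\eta$. By A1, $\Phi\leq c+1$ implies $\|\xi\|\leq R$, with $R$ independent of $I'$, $\eta$ and $\eps$. We fix $l$ with $\sqrt l\,R\leq\rho/2$ and $C_0l^2\leq\frac12$. Then $\|\xi\|_\infty\leq\rho/2$, so $\|x(w,\xi)-\bar w\|_\infty<\rho$ for small $\eta$. Moreover, $C_0\|\varphi\|_2^2\leq\frac12\|\varphi\|^2$ for $\varphi\in V$. Choose $\varphi_0,\ldots,\varphi_k\in V$ with disjoint supports and $\varphi_i=1$ on an interval $I_i$. Let $V_0$ be their span.

{\it Claim. If $\eta$ is small, then $\partial^2_\xi\Phi$ is negative definite on $V_0$ at each $(w,\xi)$ with $\partial_\xi\Phi=0$ and $c-\eta\leq\Phi\leq c+1$.}

We write $o(1)$ for terms that tend to zero uniformly as $\eta\to0$. Note that $\beta_e(w)=o(1)$ in $H^1(I')$. Put $\hat\xi=\xi^+e+\xi^-e'$, so that $x(w,\xi)=\bar w+\hat\xi+o(1)$. Since $|y\theta'(y)-y^+|\leq\eps$, the equation $\partial_\xi\Phi(w,\xi)\xi=0$ reads
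\[
\|\xi\|^2+\int p(\bar w+\hat\xi)\cdot\hat\xi=o(1).
\]
Taylor's formula for $g$ now gives
\[
\Phi\leq c+\tfrac12\|\xi\|^2+\int p(\bar w+\hat\xi)\cdot\hat\xi+\tfrac12C_0\|\xi\|_2^2+o(1)\leq c-\tfrac14\|\xi\|^2+o(1).
\]
As $\Phi\geq c-\eta$, we get $\|\xi\|=o(1)$. So $y=o(1)$ uniformly on $I'$. There, with $p=p(x(w,\xi))$,
\[
y''=\nu y+\theta'(y)\,p\cdot e-\theta'(-y)\,p\cdot e' .
\]
Thus $y''$ is bounded, and $\mu=\max_{I'}|y'|=o(1)$. Furthermore, there is a constant $A$ such that, for small $\eta$, we have $y''\leq-\gamma/2$ where $y\geq A\eps$, and $y''\geq\gamma/2$ where $y\leq-A\eps$.

An interval on which $|y|>A\eps$ therefore has length at most $4\mu/\gamma$. So the middle third of $I_i$ contains a point with $|y|\leq A\eps$. Hence $|y|\leq(A+1)\eps$ on a subinterval of $I_i$ of length $\min\{|I_i|/3,\eps/\mu\}$. On this subinterval $\theta''(y)\geq c_A/\eps$ with a constant $c_A>0$. It follows that $\int_{I_i}\theta''(y)\,dt\to\infty$ uniformly as $\eta\to0$. Since $\theta''$ is even and positive,
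\[
\partial_\xi^2\Phi(\varphi,\varphi)\leq\tfrac32\|\varphi\|^2-2\gamma\int\theta''(y)\varphi^2 ,
\]
and the Claim follows.

{\bf Step 3: extension.} Fix $\eta$ as in the Claim, and so small that $\|w-\bar w\|\leq\eta$ implies $J(w)<c+\frac14$ and $\|w-\bar w\|_\infty<\rho/4$. Let $\delta<\frac14$, $c\leq c'<c+\delta$ and $j\leq k$. Consider a map $f:\partial D^j\to\NN\cap M^{c'}\cap B(\bar w,\delta)$. The geodesics to $\bar w$ extend it to a map $F:D^j\to\NN$; for $j=0$ take $F=\bar w$. By (C) and Lemma \ref{lem:geo}, we have $\|F-\bar w\|\leq\eta$ if $\delta$ is small, independently of $f$. Regard $D^j$ as a hemisphere of $S^j$, and extend $F$ to $S^j$ by reflection.

Choose $a$ with $\max\{c-\eta/2,\ \max J\circ f\}<a<c'$. Then choose $\eps\leq\eta$ so small that, for $\omega\in S^j$:
\begin{itemize}
\item $\Phi(F(\omega),0)<c+\frac13$, and $\Phi(F(\omega),0)<a$ if $\omega\in\partial D^j$;
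\item $\Phi(F(\omega),\xi)\leq(a+c')/2$ implies $J(F(\omega)\oplus\xi)<c'$.
\end{itemize}

The Claim remains true on $F(S^j)\times V_1$ for the restriction of $\Phi$ to a sufficiently large finite-dimensional space $V_1\supset V_0$. To see this, let $V_1$ run through an increasing sequence with dense union in $V$. The $\xi$-gradient of $\Phi$ is the identity plus a completely continuous map. So critical points of the restrictions with values in $[c-\eta,c+1]$ have a subsequence converging in norm to a point covered by the Claim.

Now approximate $\Phi(F(\omega),\xi)$ on $S^j\times V_1$, together with its first two $\xi$-derivatives, by a smooth coercive Morse function $\Psi$ for which $a$ and $c+\frac12$ are regular values. If the approximation is close enough, the Hessian of $\Psi$ is negative definite on $\{0\}\times V_0$ at all critical points with $a\leq\Psi\leq c+\frac12$. So these points have index at least $k+1$. By classical Morse theory \cite{milnor}, $\{\Psi\leq c+\frac12\}$ arises from $\{\Psi\leq a\}$ by attaching cells of dimension greater than $j$. Therefore the map $\omega\mapsto(\omega,0)$ on $D^j$ is homotopic, relative to $\partial D^j$, to a map into $\{\Psi\leq a\}$. Composing the latter with $(\omega,\xi)\mapsto F(\omega)\oplus\xi$ gives an extension of $f$ with values in $M^{c'}\cap B(\bar w,\rho)$. \qed

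We turn to the neighborhood of a nondegenerate point. It is not a manifold, because near a switching time a control can make small excursions into the two unused rays. Nevertheless it retracts onto one.

\begin{theorem}[Morse Lemma for SCP]\label{thm:morse}
Let $\bar w$ be a nondegenerate T-stationary point with T-index $d$ and $J(\bar w)=c$. There is an embedding $z$ of a ball $\{|x|<s_0\}\subset\R^d\times\R^{d'}$ into $M$, for some $d'$, such that $z(0)=\bar w$ and
\[
J(z(x_-,x_+))=c-|x_-|^2+|x_+|^2 .
\]
Moreover, $\bar w$ has an increasing basis of open neighborhoods $U_s$, $0<s<s_0$, in the uniform norm, such that $U_s$ deformation retracts onto $z(\{|x|<s\})$ without increasing $J$.
\end{theorem}

\proof Choose nodes $0=t_0<\cdots<t_m=1$ which are not zeros of $\bar w$, with spacing at most $\lambda$. Functions in the space $V_0=\{\xi\,|\,\xi(t_i)=0\mbox{ for all }i\}$ satisfy $\|\xi\|_\infty^2\leq\lambda\|\xi\|^2$. So $Q_{\bar w}$ is positive definite on $V_0$ for small $\lambda$.

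By Lemma \ref{lem:lin} and the implicit function theorem, $\TT_x=0$ has a $C^1$-solution $(q(x),\tau(x))$ for $x$ near $\bar x=(|\bar w(t_i)|)_i$. Let $z(x)\in M$ be the corresponding control. It depends continuously on $x$ and has nodal values $|z(x)(t_i)|=x_i$. It satisfies T1 off the nodes, with $q=p(z(x))$. At its zeros $\tau_j$ it passes from $e^{j-1}$ to $e^j\neq e^{j-1}$ with equal speeds $\sigma_j>0$ on both sides. For $x$ close to $\bar x$, the set $\{|z(x)|\leq\alpha\}$ has measure at most $C\alpha$ for all $\alpha>0$, where $C$ depends only on $\bar w$.

{\bf The reduced function.} Let $f(x)=J(z(x))$. Differentiate and integrate by parts on each piece. The terms at the $\tau_j$ cancel because the speeds agree, and we obtain
\[
\partial f/\partial x_i=r'(t_i-)-r'(t_i+),
\]
with the convention $r'(0-)=r'(1+)=0$. Hence $f$ is $C^2$ and $Df(\bar x)=0$. Let $\xi$ be the variation induced by $\dot x$, as in the proof of Lemma \ref{lem:lin}. It has nodal values $\pm\dot x_i$ and is $Q_{\bar w}$-orthogonal to $V_0$. Another integration by parts gives $D^2f(\bar x)(\dot x,\dot x)=Q_{\bar w}(\xi)$. These functions $\xi$ form a complement of $V_0$. So $\bar x$ is a nondegenerate critical point of $f$ with index $d$.

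{\bf Monotonicity along geodesics.} Let $z=z(x)$, and let $w\in B(\bar w,1)$ agree with $z$ at the nodes. Put $w_s=[z,w]_s$. On an arc of $z$, where $z=re$, set $\eta=\beta_e(w)-r$. Then $\beta_e(w_s)=r+s\eta$ on this arc. With norms and inner products summed over the arcs of $z$, we thus have $\|w_s\|=\|r+s\eta\|$. The function $|\eta|$ is the pointwise distance of $z$ and $w$ in $\S$. It is continuous and vanishes at the nodes, so $\|\eta\|_\infty^2\leq\lambda\|\eta\|^2$. Integration by parts and (\ref{eq:iso}) give
\[
\langle r,\eta\rangle+\int(q\cdot e)\,\eta=-\sum_j\sigma_j\,\big(\beta_{e^{j-1}}+\beta_{e^j}\big)(w(\tau_j))\geq0 .
\]
The velocity $\partial_sw_s$ has length $|\eta|$. It equals $\eta e$ outside the set $\{r\leq s\|\eta\|_\infty\}$, whose measure is at most $Cs\|\eta\|_\infty$. Also $\|p(w_s)-q\|_\infty\leq Cs\|\eta\|_\infty$. Altogether,
\[
\frac d{ds}J(w_s)\geq s\|\eta\|^2-Cs\|\eta\|_\infty^2\geq s(1-C\lambda)\|\eta\|^2 ,
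\]
with $C$ independent of $\lambda$. We choose $\lambda$ so that $C\lambda\leq1$.

{\bf The neighborhoods.} Apply the Morse Lemma for $C^2$-functions \cite[Theorem 2.8.2]{jjt} to $f$. Let $\Omega_s$ be the ball of radius $s$ in the resulting chart. Put $\rho_s=s+\sup_{\Omega_s}\|z(x)-\bar w\|_\infty$ and $x(w)=(|w(t_i)|)_i$, and define
\[
U_s=\{w\in B(\bar w,\rho_s)\,|\,x(w)\in\Omega_s\}.
\]
For small $s$, each $w\in U_s$ agrees with $z(x(w))$ at the nodes. The geodesics from $w$ to $z(x(w))$ preserve $U_s$ and do not increase $J$. \qed

In particular, $U_s\cap M^{c'}$ is contractible for $c'>c$, and $U_s\cap M^c$ is homotopy-equivalent to $S^{d-1}$. So $(\bar w,c)$ is $(d-1)$-regular if $d\geq1$.

\begin{corollary}[Minimizers and T-index]\label{cor:min}
Every local minimizer of SCP is T-stationary with T-index zero. A nondegenerate T-stationary point with T-index zero is a strict local minimizer in the uniform norm.
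\end{corollary}

\proof If $(w,J(w))$ is $0$-regular, then by (C) the point $w$ is an $H^1$-limit of points with smaller values. So a local minimizer $w$ is T-stationary by Lemmas \ref{lem:desc} and \ref{lem:rest}.

Let $\xi$ be admissible in (\ref{eq:Q}) and let $y=n\cdot w$. For small $s$, move $w(t)$ by $s\xi(t)n(t)$, continuing on the ray of the neighboring arc when the origin is crossed. The resulting $w_s\in M$ satisfies $\|w_s\|^2=\|w\|^2+2s\langle y,\xi\rangle+s^2\|\xi\|^2$. It equals $w+s\xi n$, except for an additional term $|y+s\xi|(e_-+e_+)$ on an interval of length $|s\xi(\tau)|/\sigma(\tau)+o(s)$ at each transversal zero $\tau$. The first-order terms of $J(w_s)$ cancel by T1 and T2, and
\[
J(w_s)=J(w)+\tfrac12s^2Q_w(\xi)+o(s^2).
\]
Hence $Q_w\geq0$.

The second assertion follows from Theorem \ref{thm:morse} with $d=0$. The minimum is strict because we may take $C\lambda<1$ in its proof. \qed

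The next lemma globalizes $k$-regularity by an induction over skeleta, as in \cite{michael}. For a finite set $\Sigma$ we write $B(\Sigma,\rho)$ for the union of the balls around its points.

\begin{lemma}[Pushing down]\label{lem:push}
Let $\Sigma\subset M$ be finite, possibly empty. Assume that $(w,c)$ is $(k+1)$-regular for all $w\in M\setminus\Sigma$ with $J(w)\leq c$. For every $\rho>0$ there is $\delta>0$ with the following property. Let $c<c'<c+\delta$, let $f:D^j\to M^{c'}$ be continuous with $j\leq k$, and let $P\subset f^{-1}(M^c)$ be compact. Then $f$ is homotopic in $M^{c'}$, relative to $P$, to a map into $M^c\cup B(\Sigma,\rho)$. The homotopy moves points by less than $\rho$ in the uniform norm.
\end{lemma}

\proof Regularity holds uniformly in the following sense. For each $\alpha>0$ there is $\alpha^*\in(0,\alpha)$ such that, for all $w\in M^{c+\alpha^*}\setminus B(\Sigma,\rho/4)$, $c\leq c'<c+\alpha^*$ and $i\leq k+1$, every map $\partial D^i\to M^{c'}\cap B(w,\alpha^*)$ extends over $D^i$ within $M^{c'}\cap B(w,\alpha)$. Otherwise, by (C), counterexamples $w$ for $\alpha^*\to0$ would accumulate uniformly at some $\bar w\notin\Sigma$ with $J(\bar w)\leq c$. This contradicts the regularity of $(\bar w,c)$ for the radius $\alpha/2$.

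Put $\alpha_{k+1}=\rho/4$, $\alpha_{i-1}=\alpha_i^*/2$ for $i=k+1,\ldots,0$, and $\delta=\alpha_{-1}$. Triangulate $D^j$ so finely that the images of simplices have diameter less than $\delta$, and that simplices meeting $P$ are mapped into $M^c$. Let $P_1$ be the subcomplex of simplices whose images avoid $B(\Sigma,\rho/4)$. Let $P_2$ be the subcomplex of simplices mapped into $M^c$. On $P_2$ we take the constant homotopy.

For an $i$-simplex $\Delta$ of $P_1$ not in $P_2$, choose $w_\Delta\in f(\Delta)$. By induction on $i$ we define the final map on $\Delta$ with values in $M^c\cap B(w_\Delta,\alpha_i)$, and the homotopy on $\Delta\times[0,1]$ with values in $M^{c'}\cap B(w_\Delta,\alpha_{i+1})$. This is possible because the values already defined on $\partial\Delta$ and on $\partial(\Delta\times[0,1])$ lie within $\alpha_{i-1}+\delta\leq\alpha_i^*$ and $\alpha_i+\delta\leq\alpha_{i+1}^*$ of $w_\Delta$, respectively.

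Extend the homotopy over the remaining simplices by retracting $\Delta\times[0,1]$ onto $\Delta\times\{0\}\cup\partial\Delta\times[0,1]$. On each simplex $\Delta$, it stays within $\rho/4+\delta\leq3\rho/8$ of every point of $f(\Delta)$. The final map sends $P_1\cup P_2$ into $M^c$, and all other simplices into $B(\Sigma,\rho)$. \qed

We can now prove the two basic theorems of Morse theory for SCP.

\begin{theorem}\label{thm:main}
Let $a<b$.
\begin{itemize}
\item[(a)] {\bf (Deformation)} If there is no T-stationary point with $a\leq J<b$, then the inclusion $M^a\subset M^b$ is a homotopy equivalence.
\item[(b)] {\bf (Cell-attachment)} If there is exactly one such point, and it is nondegenerate with T-index $d$, then $M^b$ is homotopy-equivalent to $M^a$ with a $d$-cell attached.
\end{itemize}
\end{theorem}

\proof We call a pair $(X,Y)$ $k$-connected if every map $(D^j,\partial D^j)\to(X,Y)$ with $0\leq j\leq k$ is homotopic, as a map of pairs, to a map into $Y$.

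{\bf Step 1.} {\it If $(w,c)$ is $(k+1)$-regular whenever $a\leq c<b$ and $J(w)\leq c$, then $(M^b,M^a)$ is $k$-connected.}

Let $c$ be the supremum of all $t\leq b$ such that $(M^s,M^a)$ is $k$-connected for every $s\in[a,t]$. A compact subset of $M^c$ lies in some $M^s$ with $s<c$. So $(M^c,M^a)$ is $k$-connected. Suppose that $c<b$. Lemma \ref{lem:push} with $\Sigma=\emptyset$ and $P=\partial D^j$ shows that $(M^{c'},M^c)$ is $k$-connected for all $c'$ slightly larger than $c$. This contradicts the choice of $c$.

Under the hypothesis of (a), Lemmas \ref{lem:desc} and \ref{lem:rest} allow us to apply Step 1 for every $k$. Lemma \ref{lem:geo} and Whitehead's theorem give (a).

{\bf Step 2.} Let $\Sigma$ be a finite set of nondegenerate T-stationary points at level $c$ which satisfies the hypothesis of Lemma \ref{lem:push}. Let $U$ be a union of disjoint neighborhoods of these points as in Theorem \ref{thm:morse}. For $c'>c$ put
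\[
X=M^c\cup(U\cap M^{c'}).
\]
This is a union of two open sets. Near a point of T-index $d$, the second set is contractible, and it meets the first in a set homotopy-equivalent to the sphere $z(\{|x_-|=s/2,\ x_+=0\})$. Attach the disks $z(\{|x_-|\leq s/2,\ x_+=0\})$ to $M^c$ along these spheres. The resulting space $Y$ does not depend on $c'$, and the natural map $Y\to X$ is a homotopy equivalence.

{\it We claim that $(M^{c'},X)$ is $k$-connected for $c'$ close to $c$.} Choose $\rho$ with $B(\Sigma,2\rho)\subset U$. Choose a second union $U'\subset B(\Sigma,\rho)$ of neighborhoods from the same bases, and define $X'\subset X$ accordingly. This inclusion is a homotopy equivalence. So it suffices to consider maps $f:(D^j,\partial D^j)\to(M^{c'},X')$. Apply Lemma \ref{lem:push} with $P=\partial D^j\setminus f^{-1}(U')$. The homotopy ends in $X$. On $\partial D^j$ it stays in $X$, because points of $P$ do not move and the others remain in $B(\Sigma,2\rho)$. The claim follows.

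For (b), let $\Sigma$ consist of the given point, and let $c$ be its value. By (a), the inclusions $M^a\subset M^c$ and $M^{c'}\subset M^b$ are homotopy equivalences for $c<c'<b$. By Step 2, the map $Y\to M^b$ is $k$-connected for every $k$. Hence it is a homotopy equivalence. \qed

There may be infinitely many T-stationary values below a given level, as in Example \ref{ex:main}. The global count is nevertheless the classical one.

\begin{theorem}[Morse relations and mountain pass]\label{thm:rel}
Let all T-stationary points with $J\leq b$ be nondegenerate. Let $m_k$ be the number of those with $J<b$ and T-index $k$. Then each $m_k$ is finite, and
\begin{equation}\label{eq:rel}
\sum_km_kt^k=\sum_k\dim H_k(M^b)\,t^k+(1+t)\,R(t)
\end{equation}
for a formal power series $R$ with nonnegative integer coefficients. If $g$ is convex and $b>g(0)$, then the $m_k$ count all T-stationary points, and the first sum on the right equals $1$. In that case SCP has finitely many local minimizers, and $m_1\geq m_0-1$.
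\end{theorem}

\proof Finiteness is Corollary \ref{cor:fin}. Fix $k$, and let $c_1<\cdots<c_m<b$ be the values below $b$ of the T-stationary points with T-index at most $k+1$. At every other point $w$ with $J(w)<b$, the pair $(w,J(w))$ is $(k+1)$-regular by Lemmas \ref{lem:desc}, \ref{lem:rest} and Theorem \ref{thm:morse}. By Step 1 above, $H_j(M^{t'},M^t)=0$ for $j\leq k$ whenever $t'\leq b$ and $[t,t')$ contains no $c_i$. By Step 2, for $c'$ slightly larger than $c_i$ and $j<k$,
\begin{equation}\label{eq:local}
\dim H_j(M^{c'},M^{c_i})=\#\{\mbox{T-stationary points at level $c_i$ with T-index $j$}\}.
\end{equation}
The usual subadditivity argument \cite[\S5]{milnor} gives the strong Morse inequalities in degrees below $k$. As $k$ is arbitrary, (\ref{eq:rel}) follows.

Testing T1 with $r$ shows that $DJ(w)w=0$ at every T-stationary point. For convex $g$ this implies $J(w)\leq J(0)=g(0)$. Moreover, $M^b$ is star-shaped for $b>g(0)$, hence contractible. The last statements follow from Corollary \ref{cor:min} and (\ref{eq:rel}). \qed

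\section{Genericity of nondegeneracy}

The main obstacle to a transversality argument is that a T-stationary point may switch infinitely often. We first exclude this for all T-stationary points at once, by a small perturbation with steep slopes.

\begin{theorem}[Nondegeneracy is generic]\label{thm:gen}
Assume A3, and let $b\in\R$.
\begin{itemize}
\item[(a)] For a dense set of $\ell\in\CC$, all T-stationary points of $J_\ell$ with $J_\ell\leq b$ are nondegenerate.
\item[(b)] For each $k$, the set of $\ell\in\CC$ for which all T-stationary points with $J_\ell\leq b$ and T-index at most $k$ are nondegenerate is open and dense.
\end{itemize}
In particular, for a residual set of $\ell\in\CC$, every local minimizer of $J_\ell$ on $M$ is nondegenerate and switches finitely often, and there are finitely many local minimizers below each level.
\end{theorem}

\proof Openness in (b) follows from Lemma \ref{lem:comp}, and density from (a). The last assertion follows from (b) with $k=0$ and $b=1,2,\ldots$, together with Corollaries \ref{cor:fin} and \ref{cor:min}. It remains to prove (a).

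Fix $\ell_0\in\CC$. By A1 and A3, the functions $p(w)$ have a common Lipschitz constant $L_0$ for all $w\in M$ with $J_\ell(w)\leq b$ for some $\ell$ with $\|\ell-\ell_0\|_\infty\leq1$. For large $L\geq L_0+1$, we can approximate $\ell_0$ as closely as we like by a piecewise linear function $\ell_1$ whose two components have slopes $\pm3L$. Let $\ell=\ell_1+\lambda$, where $\lambda$ ranges over a small open ball in $C^1([0,1];\R^2)$. Let $w$ be T-stationary with $J_\ell(w)\leq b$, and put $q=p(w)+\ell$. On each of finitely many intervals, both components of $q$ are monotone with
\begin{equation}\label{eq:slope}
2L\leq|q_i'|\leq4L\quad\mbox{a.e.}
\end{equation}

{\bf Step 1: $w$ has finitely many zeros.} The product $q_1q_2$ has finitely many zeros. By T4, $w$ vanishes on no interval. Suppose that zeros of $w$ accumulate at $\tau$, say from the right. Then $\sigma(\tau)=0$, so $|w(t)|=O((t-\tau)^2)$.

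We work on $(\tau,\tau')$, where $\tau'$ is a zero close to $\tau$. By (\ref{eq:slope}), each $q_i$ has constant sign there, and
\[
|q_i(t)|\geq2L(t-\tau),\qquad |q_i'|/|q_i|\leq2/(t-\tau).
\]
Every arc in this interval has $q\cdot e<0$, since otherwise it would be convex. Consider the Lipschitz function
\[
\mathcal E=\tfrac12\sigma^2-\tfrac12\nu|w|^2-q\cdot w .
\]
By T1 and T2, $\mathcal E'=-q'\cdot w$ a.e. For $\tau'$ close to $\tau$ we have $\mathcal E\geq\frac12\sigma^2+\frac34|q\cdot w|$. Hence
\[
\mathcal E'\leq\frac83\cdot\frac{\mathcal E}{t-\tau},
\]
and $\mathcal E(t)(t-\tau)^{-8/3}$ is nonincreasing. Since $\mathcal E>0$ on arcs, there is $c_0>0$ with
\begin{equation}\label{eq:low}
\mathcal E(t)\geq c_0(t-\tau)^{8/3}\quad\mbox{near }\tau .
\end{equation}

Suppose that arcs arbitrarily close to $\tau$ use a component $i$ with $q_i(\tau)=0$. On such an arc, with right end $t$, we have $r''=O(t-\tau)$, and $r'$ vanishes somewhere. So $\mathcal E(t)=\frac12\sigma(t)^2=O((t-\tau)^4)$, which contradicts (\ref{eq:low}). Otherwise $|q_i'|/|q_i|$ is bounded on all arcs near $\tau$. Then $\mathcal E'\leq C\mathcal E$ and $\mathcal E(\tau)=0$, which again contradicts (\ref{eq:low}).

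{\bf Step 2: transversality.} By Step 1, $w=w(q,\tau)$ for one of countably many sequences of rays, and
\begin{equation}\label{eq:sard}
\TT(q,\tau)-(\ell_1+\lambda,0)=0 .
\end{equation}
If ND1 fails, then in addition one of the numbers $r(0)$, $r(1)$, $r'(\tau_j+)$ vanishes.

For fixed $\tau$, the linear map $q\mapsto\big(r(0),r(1),(r'(\tau_j\pm))_j\big)$ is onto $\R^{2K+2}$. Indeed, on each interval choose $r$ with the desired boundary data and with $r''-\nu r=0$ near the ends, and read off $q$ from (\ref{eq:bvp}).

Consider the system (\ref{eq:sard}), either alone or with one of the additional equations. Its derivative with respect to $(q,\tau)$ is Fredholm, of index $0$ or $-1$, respectively. So its derivative with respect to $(q,\tau,\lambda)$ has closed range. This range contains $C^1\times\{0\}$ and projects onto the finite-dimensional factor. Hence the derivative is onto.

All spaces are separable, and the Sard--Smale theorem \cite{smale} applies to $C^1$ Fredholm maps of index at most zero. Thus, for a residual set of $\lambda$, none of the augmented systems has a solution, and $D\TT$ is invertible at every solution of (\ref{eq:sard}). The first property gives ND1. The second gives ND2, by Lemma \ref{lem:lin}. \qed

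For convex $g$ we may take $b=g(0)$ in (a), and this covers all T-stationary points.

\section{Mesh independence}

Let $h=1/N$ and $t_i=ih$. Let $M_N$ be the set of continuous functions $x:[0,1]\to\R^2$ which are affine on each $[t_i,t_{i+1}]$ and satisfy $x(t_i)\in\S$ for $i=0,\ldots,N$. Then
\[
\mbox{MPSC}_N:\quad\min\ J(x)\quad\mbox{s.t.}\quad x\in M_N
\]
is an MPSC in the $2N+2$ nodal values, and it satisfies LICQ everywhere. We put $M_N^a=\{x\in M_N\,|\,J(x)<a\}$. Note that $M_N$ is not contained in $M$, since both controls can be active inside a cell.

\begin{theorem}[Interleaving]\label{thm:inter}
For every $b$ there is a constant $C$ with the following property. For every $N$ there are continuous maps $\Pi:M^b\to M_N$ and $R:M_N^b\to M$, restrictions of maps defined on all of $M$ and $M_N$, such that:
\begin{itemize}
\item[(i)] $\Pi$ and $R$ increase $J$ by at most $Ch$;
\item[(ii)] $R\Pi$ on $M^b$ and $\Pi R$ on $M_N^b$ are joined to the inclusions by homotopies in $M$ and $M_N$, respectively, along which $J$ exceeds its initial value by at most $Ch$.
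\end{itemize}
\end{theorem}

\proof Write $J=\DD+G$ with $\DD(w)=\frac12\int|w'|^2$. The set $\{w\in H^1\,|\,J(w)<b\}$ lies in a uniform ball around $0$, which all operations below preserve. By A2, there is $\Lambda>0$ such that $|G(w)-G(z)|\leq\Lambda\|w-z\|_1$ on this ball.

Let $\Pi$ be nodal interpolation. Then $\DD(\Pi w)\leq\DD(w)$, and $\|w-\Pi w\|_1\leq Ch$ on $M^b$. This gives (i) for $\Pi$.

{\bf A Lipschitz truncation that does not increase $J$.} For $L\geq2\Lambda$ put $\omega(s)=Ls-\frac12\Lambda s^2$. This function is increasing and $L$-Lipschitz on $[0,1]$. For $x\in M_N$ and each ray $e$ let
\[
r_i=r_e(x(t_i)),\qquad \hat r_i=\min_j\big(r_j+\omega(|t_i-t_j|)\big),\qquad \zeta_i=r_i-\hat r_i .
\]
Then $0\leq\hat r_i\leq r_i$ and $|\hat r_{i+1}-\hat r_i|\leq Lh$. So the numbers $\hat r_i$, for the four rays, define an element $x^L\in M_N$. It depends continuously on $(x,L)$. There is $L_N$ such that $x^L=x$ for all $L\geq L_N$ and $x\in M_N^b$.

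If $\zeta_i>0$, the minimum is attained at some $j\neq i$. Using the same $j$ at the neighboring nodes gives
\[
2\hat r_i-\hat r_{i-1}-\hat r_{i+1}\geq\Lambda h^2\quad\mbox{for }0<i<N .
\]
For $i=0$ it gives $\hat r_0-\hat r_1\geq(L-\Lambda)h\geq\Lambda h^2$, and likewise for $i=N$. Summation by parts yields
\[
\frac1{2h}\sum_i\left((r_{i+1}-r_i)^2-(\hat r_{i+1}-\hat r_i)^2\right)\geq\frac1h\sum_i(\hat r_{i+1}-\hat r_i)(\zeta_{i+1}-\zeta_i)\geq\Lambda h\sum_i\zeta_i .
\]
On the other hand,
\[
\DD(x)=\frac1{2h}\sum_{e,i}\big(r_e(x(t_{i+1}))-r_e(x(t_i))\big)^2+\frac1h\sum_{e,i}r_e(x(t_i))\,r_{-e}(x(t_{i+1})),
\]
and the last sum does not increase under the truncation. Therefore
\begin{equation}\label{eq:trunc}
\DD(x^L)+\Lambda\|x-x^L\|_1\leq\DD(x).
\end{equation}
In particular, $J(x^L)\leq J(x)$ on $M_N^b$.

{\bf The map $R$.} Let $\Theta_\eps$ replace each component $y$ of a function by ${\rm sign}(y)(|y|-\eps)^+$. This map is continuous on $H^1$. It does not increase $\DD$, and it moves a function by at most $2\eps$ in $L^1$. Put $\eps=2\Lambda h$ and $Rx=\Theta_\eps x^{2\Lambda}$.

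If neither component of $x^{2\Lambda}$ vanishes identically on a cell, then each of them vanishes at one end of it. So both are bounded by $\eps$ on this cell. Hence $Rx\in M$. By (\ref{eq:trunc}),
\begin{equation}\label{eq:R}
\DD(Rx)+\Lambda\|x-Rx\|_1\leq\DD(x)+4\Lambda^2h ,
\end{equation}
which gives (i) for $R$.

{\bf The homotopies.} To join $x$ with $\Pi Rx$, first follow $x^L$ from $L=L_N$ to $L=2\Lambda$. Then follow $\Pi\Theta_{s\eps}x^{2\Lambda}$ for $s\in[0,1]$. The first part does not exceed $J(x)$, and the second adds at most $4\Lambda^2h$.

For $w\in M^b$ and $z=R\Pi w$, inequality (\ref{eq:R}) gives $\DD(z)+\Lambda\|w-z\|_1\leq\DD(w)+Ch$. By Lemma \ref{lem:geo},
\[
J([w,z]_s)\leq(1-s)\DD(w)+s\DD(z)+G(w)+s\Lambda\|w-z\|_1\leq J(w)+Ch .
\]
This proves (ii). \qed

\begin{remark}[The order $h$ is sharp]\rm
Let a global minimizer $\bar w$ switch between $u$ and $v$ at a transversal zero $\tau$. By the proof of Lemma \ref{lem:desc}, $\bar w'$ has bounded variation, so $\|\bar w-\Pi\bar w\|_1=O(h^2)$. On the cell containing $\tau$, interpolation lowers $\DD$ by at least $|\bar w(t_i)|\,|\bar w(t_{i+1})|/h$. For infinitely many $N$ the time $\tau$ lies in the middle third of its cell, and then
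\[
\min_{M_N}J\leq\min_MJ-\left(\tfrac29-o(1)\right)\sigma(\tau)^2h .
\]
Thus no map $R$ can do better than order $h$. This situation occurs for $g(w)=-\int((1-t)u+tv)$ and large $\nu$. Here the minimizers are nonnegative. They use both controls, because $\nu\min_MJ\to-\frac12\int\max\{1-t,t\}^2$ as $\nu\to\infty$. Their arcs end transversally by Hopf's lemma. \qed
\end{remark}

We now interpret Theorem \ref{thm:inter} in terms of individual stationary points. A family of finite-dimensional homology groups $H_k(M_N^t)$, $t\in\R$, with the maps induced by inclusion, decomposes into intervals called bars. Suppose that the W-stationary points of MPSC$_N$ are nondegenerate in the sense of \cite{sh} and have distinct values. By the deformation and cell-attachment theorems of \cite{sh}, a point of W-index $k$ then marks exactly one endpoint of a bar. This is either a left endpoint in degree $k$ or a right endpoint in degree $k-1$. We call the length of this bar the {\it persistence} of the point. For a local minimizer $x$ it is the {\it depth}: the infimum of all $\alpha$ such that $x$ can be joined within $M_N^{J(x)+\alpha}$ to a point of smaller value.

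We use the algebraic stability theorem \cite{ccggo,bales}. Suppose that two such families admit linear maps in both directions which shift $t$ by $\eps$, commute with the maps induced by inclusion, and compose to the latter. Then their bars can be matched so that every bar longer than $2\eps$ is matched, and matched endpoints differ by at most $\eps$.

\begin{theorem}[Mesh independence]\label{thm:mesh}
Let $g$ be convex. Let all T-stationary points of SCP be nondegenerate, and let $m_k$ be the number of those with T-index $k$. There is a constant $C$ such that the following holds for each $k$ and for all sufficiently large $N$ for which the W-stationary points of MPSC$_N$ are nondegenerate with distinct values.
\begin{itemize}
\item[(a)] MPSC$_N$ has exactly $\binom{N+1}k2^{N+1-k}$ W-stationary points of W-index $k$.
\item[(b)] Exactly $m_k$ of them have persistence greater than $2Ch$. They can be matched with the T-stationary points of T-index $k$ so that the values differ by at most $Ch$.
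\item[(c)] The $m_0$ local minimizers of depth greater than $2Ch$ converge uniformly, as $N\to\infty$, to the $m_0$ local minimizers of SCP.
\end{itemize}
\end{theorem}

\proof (a) A point of $M_N$ is W-stationary if and only if the partial derivatives of $J$ with respect to its nonzero coordinates vanish. The function $J$ is strictly convex and coercive. So the W-stationary points are the minimizers of $J$ on the $3^{N+1}$ coordinate subspaces contained in $M_N$. Such a minimizer does not vanish in a free coordinate of its subspace. Otherwise it would have a bi-active node with a zero multiplier, contrary to nondegeneracy. The minimizers are therefore distinct. Their quadratic index is zero, so their W-index is the number of bi-active nodes. This gives (a).

(b) Apply Theorem \ref{thm:inter} with $b=g(0)+1$. For $t>g(0)$, both $M^t$ and $M_N^t$ are contractible. So for small $h$, the maps induced by $\Pi$ and $R$ extend to all levels and satisfy the hypothesis of the stability theorem with $\eps=Ch$.

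By the proof of Theorem \ref{thm:rel}, the family $H_j(M^t)$ is finite-dimensional and has finitely many bars for each $j$, all of positive length. By (\ref{eq:local}), the left endpoints in degree $k$ and the finite right endpoints in degree $k-1$ are the values of the $m_k$ points of T-index $k$, counted with multiplicity. Let $h$ be so small that all bars of SCP in degrees $k-1$ and $k$ are longer than $4Ch$. Each of them is then matched with a bar of MPSC$_N$ longer than $2Ch$. Conversely, every bar of MPSC$_N$ longer than $2Ch$ is matched. This proves (b).

(c) Let $\bar w$ be a local minimizer of SCP. By Corollary \ref{cor:min}, it is the only minimizer of $J$ on $M$ in a small closed uniform ball around $\bar w$. We choose these balls disjoint. Let $x_N$ minimize $J$ over the part of $M_N$ in this ball. We have $J(\Pi\bar w)\leq J(\bar w)+o(1)$. Uniform limits of elements of $M_N$ with bounded $J$ lie in $M$. So (C) shows that $x_N\to\bar w$ and $J(x_N)\to J(\bar w)$. It also gives $c_0>0$ such that, for large $N$, we have $J\geq J(\bar w)+c_0$ on the part of $M_N$ in the boundary of the ball. Hence $x_N$ is a local minimizer of depth at least $c_0/2$. We have found $m_0$ such minimizers, and by (b) there are no others of depth greater than $2Ch$. \qed

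\begin{remark}[The hypotheses hold for dense data]\rm
Let $g$ be convex and satisfy A3. Then the nondegeneracy assumptions of Theorem \ref{thm:mesh} hold for $J_\ell$, simultaneously for all $N$, for a dense set of $\ell\in\CC$. Indeed, the perturbations $\lambda$ in the proof of Theorem \ref{thm:gen} form a residual subset of a $C^1$-ball. For fixed $N$, the minimizer of $J_\ell$ on a coordinate subspace depends on $\lambda$ through a submersion onto that subspace. So all free coordinates of these minimizers are nonzero for an open and dense set of $\lambda$. No bi-active multiplier can then vanish, since otherwise the point would also be the minimizer on a larger subspace. The optimal values have these distinct minimizers as their gradients with respect to $\lambda$. Hence they too are distinct for an open and dense set of $\lambda$. It remains to intersect over $N$. \qed
\end{remark}

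\end{document}
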